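# How Large Is the Maximum Incremental Uncertainty? Sharp Rates for Random and Grid Model Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2018) bound the regret of multi-device, multi-tenant GP-EI in terms of the *maximum incremental uncertainty* (MIU) of the kernel matrix. This is the sum, over $s$, of the largest posterior standard deviation that can remain after $s$ of the $n$ candidate models have been run. We determine its order for the standard kernels in every dimension $d\ge2$.

For analytic kernels, such as the squared exponential and the rational quadratic, MIU is $\Theta(n^{1-1/d})$ on a grid but only $\Theta(\log^{d-1}n)$ on random points. Random points are optimal, up to a constant, among model sets with polynomially small fill distance. A polynomially small random perturbation of any model set gives the same upper bound. For the squared exponential kernel on random points, we also find every term of the sum up to constants in the exponent. For Matérn kernels MIU is $\Theta(n)$. These rates give the exact order of the regret that tenants can suffer when they have no control over the schedule.

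## 1 Introduction

A shared AutoML service does not run models in the order that any one tenant would choose. Priorities, run times and the needs of other tenants decide which results arrive first. It is therefore useful to know how much is learned from a set of runs that was selected for somebody else's purposes.

The MIU of Yu et al. (2018) measures this. With $N$ users and $M$ devices, their regret bound for GP-EI has order $(\mathrm{MIU}+M)N^2/M$. They observe that MIU is bounded for covariance matrices of bounded rank and grows linearly for independent models. They do not evaluate it for any of the usual kernels, and we know of no later work that does. *How large is MIU? Can the provider make it small by choosing the candidate models well?*

For analytic kernels, the answer depends on the model set far more than its spacing would suggest.

| Kernel | Set of $n$ models in $[-1,1]^d$ | MIU |
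|---|---|---|
| analytic | regular grid | $\Theta(n^{1-1/d})$ |
| analytic | uniformly random | $\Theta(\log^{d-1}n)$ |
| analytic | any set, randomly perturbed by $\varepsilon$ | $O(\log^{d-1}(n/\varepsilon))$ |
| analytic | any set with fill distance $h$ | $\Omega(\log^{d-1}(1/h))$ |
| Matérn | any set of diameter at least 1 | $\Theta(n)$ |

In particular, *every* subset of $C\log^{d-1}n$ random models determines the objective to small error on the whole cube. This remains true if an adversary picks the subset after seeing all the points.

The exponent $d-1$ has a geometric meaning. A set of runs is uninformative when it lies on the zero set of a function that has bounded norm and is not small everywhere. Informally, such a hypersurface has $\log^{d-1}n$ adjustable parameters at resolution $1/\mathrm{poly}(n)$, and each parameter can catch one model. Our two main lemmas make the two directions of this count rigorous.

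## 2 Related Work

**Information gain and posterior variance sums.** Srinivas et al. (2010) bounded the maximum information gain of common kernels, and Janz et al. (2026) give sharp rates. Without noise, Iwazaki (2025) shows for the squared exponential kernel that the posterior standard deviations *at the queried points* have a bounded sum along any sequence. That is enough to analyze rules such as GP-UCB. MIU also controls the points that the schedule ignores, and our lower bound shows that it is unbounded.

**Kernel interpolation.** In one dimension, any $s$ nodes give error at most $C^s/\sqrt{s!}$ for the squared exponential kernel (Karvonen, 2022), so MIU is bounded there. In higher dimensions the standard bounds need nodes that fill a region (Wendland, 2005). Karvonen and Oates (2026) discuss the fast decay of the variance, including when the nodes cover only a subdomain. Salgia et al. (2024) use a whole random sample as a design, whereas we study its worst subset. Our lower bound is a quantitative relative of the obstruction of Mairhuber (1956) to multivariate interpolation at arbitrary nodes.

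**Points on hypersurfaces.** The discrete Remez inequality of Yomdin (2011) applies to sets whose covering numbers exceed those of a hypersurface; see also Brudnyi and Yomdin (2013). Our subsets may lie extremely close to a hyperplane. Arias-Castro et al. (2005) count the random points on a curve of finite smoothness, and obtain powers of $n$. We treat an analytic counterpart of their question.

**Random search.** Bergstra and Bengio (2012) prefer random configurations to grids because some coordinates matter little. The advantage found here is different, and it holds for isotropic kernels.

**Techniques.** Lemma 6 is a standard Cartan-type estimate. Lemma 7 uses an interpolation determinant in the manner of Bombieri and Pila (1989) and Laurent (1994). Lemma 8 uses the sample compression argument of Littlestone and Warmuth (1986). Lemma 11 uses Fekete points and a quadratic recursion modeled on the Hénon horseshoe (Devaney and Nitecki, 1979).

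## 3 Mathematical Problem Statement

### 3.1 Maximum incremental uncertainty

Fix $d\ge2$ and let $\Omega=[-1,1]^d$. The models form a set $\mathcal L\subset\Omega$ of $n$ distinct points. Its *fill distance* is
$$h=\max_{x\in\Omega}\min_{y\in\mathcal L}\|x-y\|_\infty .$$
Running model $x$ reveals its performance $z(x)$ without noise. The Gaussian process prior has mean zero and kernel
$$k(x,y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}p(\omega)\,d\omega ,$$
where $p$ is an even probability density. Let $K$ be the kernel matrix of $\mathcal L$, which is positive definite. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|$. Write $\mu_S$ and $\sigma_S$ for the posterior mean and standard deviation after observing $S$.

Yu et al. define $\mathrm{MIU}_{s+1}(K)$ as the maximum of $\sqrt{\det K_{S\cup\{x\}}/\det K_S}$ over $|S|=s$ and $x\notin S$. By the Schur complement formula,
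$$\mathrm{MIU}_{s+1}(K)=\max_{S\subset\mathcal L,\ |S|=s}\ \max_{x\in\mathcal L}\ \sigma_S(x),\qquad 0\le s<n .$$
We study these numbers and their sum
$$\mathrm{MIU}(K)=\sum_{s=2}^n\mathrm{MIU}_s(K).$$
This is the value that their $\mathrm{MIU}(T,K)$ reaches once all models have been run. Our upper bounds hold for the larger quantity
$$U_s=\max_{S\subset\mathcal L,\ |S|=s}\ \max_{x\in\Omega}\ \sigma_S(x).$$

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $d$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We assume that $n$ exceeds such a constant.

### 3.2 Regret under an arbitrary schedule

There are $N$ users with model sets $\mathcal L_i$ whose union is $\mathcal L$. There are $M$ devices, and each run takes time at most $\tau$. A schedule is *admissible* if it never repeats a model and never leaves a device idle while some model is unstarted.

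Let $x_i^*$ be the best model in $\mathcal L_i$, and let $\hat x_i(t)\in\mathcal L_i$ be the model recommended to user $i$ at time $t$. Define
$$\widehat{\mathrm{Regret}}=\sum_{i=1}^N\int_0^\infty\big(z(x_i^*)-z(\hat x_i(t))\big)\,dt .$$

**Remark 1.** Yu et al. take $\hat x_i(t)$ to be the best model observed for user $i$. We also allow a model that has not been run, since an arbitrary schedule may serve user $i$ last.

## 4 Algorithm

The provider needs to randomize only once, before any model is run.

> **Algorithm 1.**
> *Input:* $n$ nominal configurations in $\Omega$ and a radius $\varepsilon\in(0,1]$.
> 1. Independently replace each configuration $x$ by a uniform point of $\Omega\cap(x+[-\varepsilon,\varepsilon]^d)$. Call the resulting set $\mathcal L$.
> 2. Run any admissible schedule.
> 3. At each time, recommend to user $i$ a maximizer over $\mathcal L_i$ of the current posterior mean.

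The points produced in step 1 have densities at most $\varepsilon^{-d}$. For the analytic kernels below, every $z\in\mathcal H$ is $C\|z\|$-Lipschitz. Step 1 therefore changes each user's optimum by at most $C\|z\|\varepsilon$.

## 5 Main Result

### 5.1 Analytic kernels

**Assumption 1.**
- The density $p$ is bounded below by a positive constant near the origin.
- For some $\epsilon_0>0$, we have $\int e^{\epsilon_0|\omega|}p(\omega)\,d\omega<\infty$.

The squared exponential and rational quadratic kernels satisfy this for all length scales. We call the kernel *light-tailed* if, in addition, $\int e^{|\omega|^\theta}p(\omega)\,d\omega<\infty$ for some $\theta>1$. Examples are the squared exponential kernel, finite Gaussian spectral mixtures and the sinc kernel.

### 5.2 Main theorems

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Every model set with fill distance $h\le c$ satisfies*
$$\mathrm{MIU}(K)\ge c\log^{d-1}(1/h).$$

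*(ii) Let the $n$ models be independent random points of $\Omega$ with densities at most $\kappa$, where $\kappa\ge1$. With probability at least $1-1/n$, simultaneously for all $s<n$,*
$$U_s\le C\exp\Big(-c\big(s/\log^{d-1}(\kappa n)\big)^{1/d}\Big).$$
*On this event, $\mathrm{MIU}(K)\le C\log^{d-1}(\kappa n)$.*

*(iii) The regular grid with $n=g^d$ points, boundary included, has $\mathrm{MIU}(K)\asymp n^{1-1/d}$.*

*In particular, $n$ independent uniform points have $\mathrm{MIU}(K)\asymp\log^{d-1}n$ with probability at least $1-2/n$.*

For light-tailed kernels we can identify each term.

**Theorem 2.** *Let the kernel be light-tailed, and let the models be independent and uniform on $\Omega$. Put*
$$\xi=2+\frac{s}{\log^{d-1}n},\qquad \Psi(\xi)=\xi^{1/d}(\log\xi)^{2-1/d}.$$
*With probability at least $1-3/n$, simultaneously for all $0\le s<n$,*
$$e^{-C\Psi(\xi)}\ \le\ \mathrm{MIU}_{s+1}(K)\ \le\ U_s\ \le\ Ce^{-c\Psi(\xi)} .$$

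The proofs are in the Supplemental Materials. We point out three consequences.

- **(The grid is unstable.)** Moving each grid point randomly by $n^{-10}$ lowers MIU from order $n^{1-1/d}$ to order $\log^{d-1}n$.
- **(Random sets are optimal.)** Among model sets with fill distance at most $h$, the smallest MIU has order $\log^{d-1}(1/h)$.
- **(Every large subset is a near-optimal design.)** If $s\ge n^\delta$ for a fixed $\delta>0$, then $\Psi(\xi)$ has order $s^{1/d}\log s$. By Lemma 12, no $s$ points of $\Omega$ achieve a uniform error below $\exp(-Cs^{1/d}\log s)$. So for light-tailed kernels, the worst subset matches the best design up to a constant in the exponent, which depends on $\delta$.

Finite smoothness behaves differently, for an elementary reason.

**Proposition 3.** *For a Matérn kernel of any smoothness, every model set of $\ell_\infty$-diameter at least 1 has $\mathrm{MIU}(K)\asymp n$.*

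These rates give the cost of having no control over the schedule.

**Corollary 4.** *Let $\|z\|\le B$, and recommend posterior mean maximizers. Every admissible schedule satisfies*
$$\widehat{\mathrm{Regret}}\le 2NB\tau\Big(1+\frac{\mathrm{MIU}(K)}M\Big).$$
*Under Assumption 1, Algorithm 1 therefore has regret at most $CNB\tau\big(1+\log^{d-1}(n/\varepsilon)/M\big)$ with probability at least $1-1/n$, simultaneously for all such $z$ and all admissible schedules.*

*Conversely, let $N\ge2$. Take the uniform points of Theorem 1 (on the stated event), its grid, or the setting of Proposition 3. There are user sets and an admissible schedule for which every recommendation rule has regret at least $cNB\tau(1+\mathrm{MIU}(K)/M)$ for some $z$ with $\|z\|\le B$.*

**Discussion: the bound for GP-EI.** Under their confidence assumption, Yu et al. bound their regret by a constant times $(\mathrm{MIU}(T,K)+M)N^2\bar c/M$, where $\bar c$ is the mean run time of the optimal models. For analytic kernels and uniform models, Theorem 1 makes this $O((\log^{d-1}n+M)N^2\bar c/M)$, uniformly in $T$. For Matérn kernels, which their synthetic experiment uses, $\mathrm{MIU}(T,K)$ grows linearly until half the models have been run. Our lower bounds concern MIU and the worst schedule. A well-chosen schedule can do better.

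## 6 Conclusion

We determined the order of the maximum incremental uncertainty for analytic and Matérn kernels. With an analytic kernel, a slight randomization of the model set makes every schedule informative after order $\log^{d-1}n$ runs, and no well-spread model set improves this order. The results rely on exact observations, and the constants depend on the dimension and the length scale. We have not determined the leading constants or the effect of a small amount of noise.

---

# Supplemental Materials

## A Posterior Formulas and the RKHS

We use the following standard facts (Wendland, 2005, Chapters 10–11). The space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\omega\cdot x}\varphi(\omega)p(\omega)\,d\omega$ with $\varphi\in L^2(p)$, and $\|f\|=\|\varphi\|_{L^2(p)}$. Moreover,
$$\sigma_S(x)=\max\{|f(x)|:\|f\|\le1,\ f|_S=0\},\qquad |z(x)-\mu_S(x)|\le\|z\|\,\sigma_S(x).\tag{1}$$
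In particular $|f(x)|\le\|f\|$, the function $\sigma_S$ decreases as $S$ grows, and $\mathrm{MIU}_s(K)$ is nonincreasing in $s$.

Let $\Delta_R=\{\zeta\in\mathbb C^d:\|\zeta\|_\infty\le R\}$, where $R\ge2$. We call a closed axis-parallel cube $Q\subset\Omega$ of side $q$ *$(R,A)$-regular* if the following holds. For every $x\in Q$ and every $f$ with $\|f\|\le1$, the *rescaled function*
$$\zeta\mapsto f(x+2q\zeta)/A$$
is holomorphic near $\Delta_R$ and bounded by 1 on $\Delta_R$. Points of $Q$ correspond to points $\zeta\in[-\frac12,\frac12]^d$.

By Cauchy–Schwarz, $|f(x+iy)|^2\le\|f\|^2\int e^{2|\omega||y|}p(\omega)\,d\omega$. This has two consequences.

- Under Assumption 1, there are constants $A_0$ and $q_0\le1$, with $2/q_0$ an integer, such that all cubes of side at most $2q_0$ are $(2,A_0)$-regular. We tile $\Omega$ by cubes of side $q_0$ and call them *cells*.
- For a light-tailed kernel, $\Omega$ is $(R,\exp(CR^{\theta'}))$-regular for every $R\ge2$, where $\theta'=\theta/(\theta-1)$. This follows from $2|\omega||y|\le|\omega|^\theta+(2|y|)^{\theta'}$.

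For a polynomial $P=\sum_\alpha P_\alpha x^\alpha$, put $\overline P(r)=\sum_\alpha|P_\alpha|r^{|\alpha|}$. This majorant is subadditive and submultiplicative in $P$.

**Lemma 5.** *Under Assumption 1, there is a function $\psi$ with $\psi\ge\frac12$ on $\Omega$ and $\|x^\alpha\psi\|\le C^{|\alpha|+1}(2|\alpha|)!$ for all $\alpha$. If $\overline P(r)\le V\exp(\lambda r^{1/4})$ for all $r\ge0$, then $\|\psi P\|\le CVe^{C\lambda^2}$.*

*Proof.* Let $\chi$ be a product of rescaled copies of the bump function $e^{-1/(1-t^2)}$, normalized to have integral 1. It satisfies the Gevrey bound $\|\partial^\alpha\chi\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^2$. Choose its support so small that, on the support, $p\ge c$ and $|\omega\cdot x|\le1$ for all $x\in\Omega$.

Then $\psi(x)=\int e^{i\omega\cdot x}\chi(\omega)\,d\omega$ is at least $\cos1>\frac12$ on $\Omega$. Integration by parts gives $\|x^\alpha\psi\|^2=\int|\partial^\alpha\chi|^2/p$, which proves the first bound. Since $(2j)!=\int_0^\infty t^{2j}e^{-t}dt$,
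$$\|\psi P\|\le C\int_0^\infty\overline P(Ct^2)e^{-t}\,dt\le CV\int_0^\infty e^{C\lambda\sqrt t-t}\,dt\le CVe^{C\lambda^2}.\qquad\square$$

## B Lemmas for the Upper Bounds

The argument for random points has three steps.

- If a set of observations leaves uncertainty somewhere, the region that it predicts very accurately has tiny volume (Lemma 6).
- Such a set has a small subset that predicts the rest of it very accurately (Lemma 7).
- Many independent points are unlikely to fall in a tiny region determined by a few others (Lemma 8).

Lemma 9 passes from one cell to $\Omega$, and Lemma 10 treats the grid.

**Lemma 6.** *Let $F$ be holomorphic near $\Delta_R$, with $R\ge2$, $|F|\le1$ on $\Delta_R$, and $|F(0)|\ge R^{-m}$.*

*(a) In one variable, there are $l\le m$ complex numbers $a_j$ such that $|F(\zeta)|\ge R^{-5m}\prod_{j\le l}|\zeta-a_j|$ for $|\zeta|\le\frac12$.*

*(b) In $d$ variables, for $m>0$ and $\eta>0$,*
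$$\mathrm{vol}\big\{\zeta\in[-\tfrac12,\tfrac12]^d:|F(\zeta)|\le(\eta^2R^{-5})^m\big\}\le4d\eta .$$

*Proof.* (a) Let $a_1,\dots,a_l$ be the zeros of $F$ in the closed unit disc, with multiplicity. Put
$$\mathcal B(\zeta)=\prod_j\frac{R(\zeta-a_j)}{R^2-\bar a_j\zeta}.$$
The maximum principle gives $|F/\mathcal B|\le1$. Hence $R^{-m}\le|\mathcal B(0)|\le R^{-l}$, so $l\le m$.

The function $-\log|F/\mathcal B|$ is nonnegative and harmonic on the unit disc, and it is at most $m\log R$ at 0. By Harnack's inequality it is at most $3m\log R$ for $|\zeta|\le\frac12$. For these $\zeta$, each factor of $\mathcal B$ has modulus at least $|\zeta-a_j|/(2R)\ge R^{-2}|\zeta-a_j|$. This proves (a).

(b) Fix a real vector $e$ with $\|e\|_\infty=1$, and apply (a) to $t\mapsto F(te)$. By the weighted AM–GM inequality,
$$\int_0^{1/2}\prod_j|t-a_j|^{-1/(2m)}dt\le\int_0^{1/2}\Big(1-\frac lm+\frac1m\sum_j|t-a_j|^{-1/2}\Big)dt\le2 .$$
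By Markov's inequality, the set of $t\in[0,\frac12]$ with $|F(te)|\le(\eta^2R^{-5})^m$ has length at most $2\eta$. For a uniform point $\zeta=te$ of the cube, $t=\|\zeta\|_\infty$ is independent of $e$ and has density at most $2d$. $\square$

The next lemma is the source of the exponent $d-1$.

**Lemma 7.** *Let $Q$ be $(R,A)$-regular and let $S\subset Q$ be finite. Suppose that $\sigma_S(x)\ge AR^{-m}$ for some $x\in Q$. For every integer $J\ge1$ there is $S_0\subset S$ with*
$$|S_0|\le2mJ^{d-1}\qquad\text{and}\qquad\max_{y\in S}\sigma_{S_0}(y)\le2^dAR^{-J/2}.$$

*Proof.* Put $\epsilon=2^dR^{-J/2}$. Choose points $y_1,y_2,\ldots\in S$ with $\sigma_{\{y_1,\dots,y_{i-1}\}}(y_i)>A\epsilon$ for as long as possible. Let $S_0=\{y_1,\dots,y_D\}$ be the result. It remains to bound $D$.

Rescale around $x$, and let $\zeta_i$ correspond to $y_i$. By (1) there are holomorphic functions $u,f_1,\dots,f_D$, bounded by 1 on $\Delta_R$, such that
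$$|u(0)|\ge R^{-m},\qquad u(\zeta_j)=0\ \text{ for all }j,\qquad |f_i(\zeta_i)|>\epsilon,\qquad f_i(\zeta_j)=0\ \text{ for }j<i .$$
Let $\mathcal A=\{\alpha\in\mathbb N_0^d:|\alpha|<J\}$, so that $|\mathcal A|\le J^d$, and put $\Sigma=\sum_{\alpha\in\mathcal A}|\alpha|$. Define a square matrix $Z$ as follows.

- Its columns are indexed by the functions $\zeta^\alpha u$ for $\alpha\in\mathcal A$, and by $f_1,\dots,f_D$.
- Its rows are indexed by the functionals "Taylor coefficient of $\zeta^\alpha$" for $\alpha\in\mathcal A$, and "value at $\zeta_j$" for $j\le D$.
- Each entry is the row's functional applied to the column's function.

*Lower bound on the determinant.* The evaluations vanish on every $\zeta^\alpha u$, so $Z$ is block triangular. When $\mathcal A$ is ordered by degree, the first diagonal block is triangular with diagonal entries $u(0)$. The second is triangular with diagonal entries $f_i(\zeta_i)$. Thus
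$$|\det Z|\ge R^{-mJ^d}\epsilon^D.\tag{2}$$

*Upper bound on the determinant.* Expanding in monomials gives
$$Z=X\,\mathrm{diag}\big(R^{-|\nu|}\big)_{\nu\in\mathbb N_0^d}\,Y.$$
Here a row of $X$ lists the values of a functional on the monomials $\zeta^\nu$. A column of $Y$ lists the Taylor coefficients of a function, multiplied by $R^{|\nu|}$.

The coefficient rows of $X$ have $\ell_2$-norm 1. The evaluation rows have norm at most $(4/3)^{d/2}\le2^d$. By Parseval's identity on the torus of radius $R$, the columns of $Y$ have norm at most $R^{|\alpha|}$ for $\zeta^\alpha u$ and at most 1 for $f_i$.

Any $|\mathcal A|+D$ distinct multi-indices have total degree at least $\Sigma+JD$. The Cauchy–Binet formula, Cauchy–Schwarz and Hadamard's inequality therefore give
$$|\det Z|\le R^{-\Sigma-JD}\sqrt{\det(XX^*)\det(Y^*Y)}\le R^{-\Sigma-JD}\,2^{dD}R^{\Sigma}=2^{dD}R^{-JD}.\tag{3}$$
Comparing (2) and (3) yields $JD/2\le mJ^d$. $\square$

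**Lemma 8.** *Let the models be as in Theorem 1(ii), let $Q$ be $(R,A)$-regular, and let $m\ge1$. With probability at least $1-n^{-4}$, every $S\subset\mathcal L\cap Q$ with*
$$|S|\ge Cm^d\Big(1+\frac{\log(\kappa n)}{\log R}\Big)^{d-1}$$
*satisfies $\max_Q\sigma_S<AR^{-m}$. Here $C$ depends only on $d$.*

*Proof.* Put $\eta=(4^{d+1}d\kappa n^4)^{-1}$. Let $J$ be the least integer with $2^dR^{-J/2}\le(\eta^2R^{-5})^m$, and let $D=\lceil2mJ^{d-1}\rceil\ge2$. Since $J\le Cm(1+\log(\kappa n)/\log R)$, it suffices to treat sets with $|S|\ge2D$.

For a finite set $S_0$ with $\max_Q\sigma_{S_0}\ge AR^{-m}$, define
$$E(S_0)=\{y\in Q:\sigma_{S_0}(y)\le A(\eta^2R^{-5})^m\}.$$
For any other $S_0$, let $E(S_0)$ be empty.

In the first case, let $x$ maximize $\sigma_{S_0}$ on $Q$, and let $f$ attain the maximum in (1) at $x$. Then $|f|\le\sigma_{S_0}$ everywhere. Apply Lemma 6(b) to $f$ rescaled around $x$. The rescaling has Jacobian at most $4^d$, so
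$$\mathrm{vol}\,E(S_0)\le4^{d+1}d\eta=(\kappa n^4)^{-1}.$$

Now suppose that $|S|\ge2D$ and $\max_Q\sigma_S\ge AR^{-m}$. Take $S_0$ from Lemma 7, and enlarge it within $S$ to exactly $D$ points. Since $\sigma_{S_0}\ge\sigma_S$, the first case of the definition applies, and $S\subset E(S_0)$.

So there are two disjoint sets of $D$ indices such that all points of the second set lie in the region $E$ of the first. For fixed index sets, independence bounds the probability of this by $n^{-4D}$. There are at most $n^{2D}$ choices, and $n^{-2D}\le n^{-4}$. $\square$

**Lemma 9.** *Under Assumption 1, there is a constant $C_1$ with the following property. If $\|f\|\le1$ and $\max_\Omega|f|\ge A_02^{-m}$ with $m>0$, then $\max_Q|f|\ge A_02^{-C_1m}$ for every cell $Q$.*

*Proof.* Two adjacent cells $Q,Q'$ lie in a regular cube of side $2q_0$. Suppose that $|f(x)|\ge A_02^{-m}$ at some $x\in Q$. After rescaling the larger cube around $x$, the cell $Q'$ has volume $4^{-d}$. Lemma 6(b), with a constant $\eta<4^{-d}/(4d)$, gives a point of $Q'$ where $|f|\ge A_02^{-Cm}$. Any two cells are joined by a chain of boundedly many adjacent cells. $\square$

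**Lemma 10.** *Under the hypotheses of Lemma 9, $f$ vanishes at no more than $Cmg^{d-1}$ points of the regular grid with $g^d$ points.*

*Proof.* It suffices to count the zeros in one cell. Rescale $f$ around the point of that cell given by Lemma 9, and call the result $F$. The grid points of the cell become a product $G_1\times\dots\times G_d$. Each $G_j\subset[-\frac12,\frac12]$ has at most $g$ points, spaced at least $1/g$ apart. Put
$$\phi=\min\{g,\log_2(1/|F|)\}.$$
Then $\phi\ge0$ and $\phi(0)\le C_1m$.

Fix all coordinates except the $j$th, and regard $\phi$ as a function of that coordinate. We claim that
$$\sum_{t\in G_j}\phi(t)\le10g\,\phi(0).\tag{4}$$
This is clear if $\phi(0)=g$. Otherwise Lemma 6(a) gives $l\le\phi(0)$ numbers $a_i$ with
$$\phi(t)\le5\phi(0)+\sum_{i\le l}\min\{g,\log_2^+(1/|t-a_i|)\}.$$
For each $i$, at most two points of $G_j$ are at distance less than $1/g$ from $\mathrm{Re}\,a_i$, and they contribute at most $2g$. The other points contribute at most $2\sum_{r=1}^g\log_2(g/r)\le3g$. This proves (4).

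Applying (4) to each coordinate in turn bounds the sum of $\phi$ over the product by $(10g)^dC_1m$. Each zero of $F$ contributes $g$ to that sum. $\square$

## C Lemmas for the Lower Bounds

**Lemma 11.** *Let Assumption 1 hold, and let $\mathcal L$ have fill distance $h$. For every integer $m\ge2$ with $\log m\le c\log(1/h)$,*
$$\mathrm{MIU}_{s+1}(K)\ge e^{-Cm\log m}\qquad\text{for all }\ s\le c\,m^d\Big(\frac{\log(1/h)}{\log m}\Big)^{d-1}.$$

The proof builds a polynomial $v$ that is tiny on a set $E$, together with a large space of polynomials that interpolates stably near $E$. Subtracting an interpolant from a power of $v$ then creates many exact zeros at little cost in norm.

*Proof.* **Step 1: the recursion.** Put $\gamma=2^{1/(d-1)}$ and fix $\beta$ with $2^{1/d}<\beta<\gamma$. Let $a$ be a large constant, chosen below. Define the nondecreasing sequence
$$\Pi_j=1\quad(j\le d),\qquad\Pi_j=m^{a(\gamma^j-\beta^j)}\quad(j>d).$$
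Define polynomials by $w_j=x_j$ for $1\le j\le d$ and
$$w_{i+d}=\frac{\Pi_{i+d}}{\Pi_{i+d-1}}\big(w_{i+d-1}+3-5w_i^2\big),\qquad i\ge1.\tag{5}$$
By induction, $\deg w_j\le2^{j/d}$. Put $u_j=w_j/\Pi_j$. Then $u_{d+1}=x_d+3-5x_1^2$, and
$$e_i:=u_{i+d}-u_{i+d-1}=\frac{3-5\Pi_i^2u_i^2}{\Pi_{i+d-1}}.$$

We measure polynomials in the norm $[P]=\sup_{r\ge0}\overline P(r)\exp(-r^{1/4}/m)$. It satisfies
$$\overline P(1)\le\overline P(2)\le2[P],\qquad[P]\le(4mb)^{4b}\,\overline P(1)\quad\text{if }\deg P\le b\text{ and }b\ge1.\tag{6}$$
We claim that, for large $a$,
$$[u_j]\le m^{37}\quad(j\ge1),\qquad[e_i]\le2^{-i}\quad(i\ge2).\tag{7}$$
For $j\le d+1$, (6) gives $[u_j]\le9(8m)^8\le m^{36}$. Let $i\ge2$ and assume that $[u_i]\le m^{37}$. Since $\gamma^{d-1}=2$,
$$\overline{e_i}(1)\le23m^{74}\,\frac{\Pi_i^2}{\Pi_{i+d-1}}\le23m^{74}\,m^{-a(2-\beta^{d-1})\beta^i}.$$
Apply (6) with $b=2^{1+i/d}$. Because $\beta>2^{1/d}$, we have $(4mb)^{4b}\le m^{C\beta^i}$, with $C$ independent of $a$. Because $\beta^{d-1}<2$, a large enough $a$ gives $[e_i]\le2^{-i}$, uniformly in $i$ and $m$. Then $[u_{i+d}]\le m^{36}+\frac12\le m^{37}$, which completes the induction.

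Fix an integer $I\ge1$, and put
$$v=u_{I+d},\qquad\rho=1/\Pi_{I+d},\qquad D=2^Im^d .$$
We have $\gamma^j-\beta^j\ge(1-\beta/\gamma)\gamma^j$. After enlarging $a$, it follows that
$$\log(1/\rho)\asymp\gamma^I\log m,\qquad 8\le D\le m^{I+d}\le1/\rho.\tag{8}$$
By (6) and (7), $|v-u_{d+1}|\le1$ on $\Omega$. Hence
$$v(x)\ge1\qquad\text{whenever }\|x\|_\infty\le\tfrac14.\tag{9}$$

**Step 2: a space of dimension $D$.** Write $W_i=(w_{i+1},\dots,w_{i+d})$, so that $W_0=x$. By (5), $W_i=\Phi_i(W_{i-1})$, where
$$\Phi_i(t)=\big(t_2,\dots,t_d,\ \lambda_i(t_d+3-5t_1^2)\big),\qquad\lambda_i=\Pi_{i+d}/\Pi_{i+d-1}\ge1 .$$
Each $t'\in\Omega$ has exactly two preimages under $\Phi_i$. They are $(\pm r,t'_1,\dots,t'_{d-1})$, where
$$5r^2=t'_{d-1}+3-t'_d/\lambda_i\in[1,5].$$
Both lie in $\Omega$, and $r\ge5^{-1/2}$.

Let $E_I=\Omega$, $E_{i-1}=\Phi_i^{-1}(E_i)$ and $E=E_0$. All these sets lie in $\Omega$. Thus $|w_j|\le1$ on $E$ for every $j\le I+d$.

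Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Consider the $D$ polynomials
$$P_{\nu,\alpha}=\prod_{i=1}^Iw_i^{\nu_i}\ \prod_{j=1}^d\mathsf T_{\alpha_j}(w_{I+j}),\qquad\nu\in\{0,1\}^I,\quad\alpha\in\{0,\dots,m-1\}^d .$$
We claim that every combination $P=\sum c_{\nu,\alpha}P_{\nu,\alpha}$ satisfies
$$\max|c_{\nu,\alpha}|\le2^d3^I\max_E|P|.\tag{10}$$
To see this, split the sum according to $\nu_1$, which gives $P=P_0(W_1)+w_1P_1(W_1)$. Evaluate $P$ at the two preimages of a point $t'\in E_1$. This gives $|P_0(t')\pm rP_1(t')|\le\max_E|P|$. So $P_0$ and $P_1$ are both bounded by $\sqrt5\max_E|P|$ on $E_1$.

Repeat the argument with $\nu_2,\dots,\nu_I$. For each $\nu$, the polynomial $\sum_\alpha c_{\nu,\alpha}\prod_j\mathsf T_{\alpha_j}(t_j)$ is then bounded by $5^{I/2}\max_E|P|$ on $E_I=\Omega$. A tensor Chebyshev coefficient is at most $2^d$ times the maximum on $\Omega$. This proves (10).

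**Step 3: passing from $E$ to the models.** Let $Y$ be the set of models within $\ell_\infty$-distance $h$ of $E$. On $\Omega$, the polynomial $u_j$ is Lipschitz with constant $\overline{u_j}(2)\le2m^{37}$. So if $x\in E$, $y\in Y$ and $\|x-y\|_\infty\le h$, then
$$|w_j(x)-w_j(y)|\le\delta:=2m^{37}h/\rho\qquad(j\le I+d).$$
For $j<m$, we have $|\mathsf T_j'|\le3m^2$ on $[-1-m^{-2},1+m^{-2}]$. Suppose that $\delta\le m^{-2}$. Each of the $I+d$ factors of $P_{\nu,\alpha}$ has modulus at most 1 at $x$, and changes by at most $3m^2\delta$ between $x$ and $y$. Therefore
$$|P_{\nu,\alpha}(x)-P_{\nu,\alpha}(y)|\le(1+3m^2\delta)^{I+d}-1 .$$
By (8), there is a constant $C_2\ge1$ such that the condition
$$h\le\rho^{C_2}\tag{11}$$
ensures both that $\delta\le m^{-2}$ and that this difference is at most $(2^{d+1}3^ID)^{-1}$.

Assume (11). Every point of $E$ is within $h$ of a point of $Y$, so (10) gives $\max_E|P|\le\max_Y|P|+\frac12\max_E|P|$. Using (10) again, and $v=\rho\,w_{I+d}$, we obtain
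$$\max|c_{\nu,\alpha}|\le2^{d+1}3^I\max_Y|P|,\qquad\max_Y|v|\le2\rho.\tag{12}$$

**Step 4: norms.** The absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j$. By (7),
$$\overline{P_{\nu,\alpha}}(r)\le3^{dm}\,m^{37(I+dm)}\,\rho^{-dm}\Big(\prod_{i\le I}\Pi_i\Big)\exp\big((I+d)r^{1/4}\big).$$
By (8), each of $\sum_{i\le I}\log\Pi_i$, $I\log m$ and $(I+d)^2$ is at most $C\log(1/\rho)$. Lemma 5 therefore gives
$$\|\psi P_{\nu,\alpha}\|\le\rho^{-C_3m}.\tag{13}$$
For a positive integer $\ell$, the majorant of $v^{\ell m}$ is at most $m^{37\ell m}\exp(\ell r^{1/4})$. Hence
$$\|\psi v^{\ell m}\|\le Ce^{C\ell^2}m^{37\ell m}.\tag{14}$$

**Step 5: interpolation.** By (12), the matrix of values of the $P_{\nu,\alpha}$ on $Y$ has rank $D$. Choose a set $S\subset Y$ of $D$ points whose minor has the largest absolute value. By Cramer's rule, the corresponding Lagrange basis is bounded by 1 on $Y$.

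Let $P$ be the combination of the $P_{\nu,\alpha}$ that agrees with $v^{\ell m}$ on $S$. Then $\max_Y|P|\le D(2\rho)^{\ell m}$. By (12) and (13),
$$\|\psi P\|\le2^{d+1}3^ID^2(2\rho)^{\ell m}\rho^{-C_3m}.$$
By (8), we can fix a constant $\ell$ for which this is at most $\frac14$.

The function $f=\psi\,(v^{\ell m}-P)$ vanishes on $S$, and $\|f\|\le e^{Cm\log m}$ by (14). Some model $x$ has $\|x\|_\infty\le h\le\frac14$. By (9), $f(x)\ge\frac12-\frac14$. So $x\notin S$, and (1) gives
$$\mathrm{MIU}_{D+1}(K)\ge e^{-Cm\log m}.$$

Finally, take the largest $I$ that satisfies (11). The hypothesis on $m$ ensures that $I\ge1$. By (8), $\gamma^I\asymp\log(1/h)/\log m$. Since $2^I=(\gamma^I)^{d-1}$, we get $D\asymp m^d(\log(1/h)/\log m)^{d-1}$. Monotonicity in $s$ completes the proof. $\square$

**Lemma 12.** *Let Assumption 1 hold, let $S\subset\Omega$ have $s\ge2$ points, and let $0<\eta\le\frac12$. Outside a subset of $\Omega$ of volume at most $\eta$,*
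$$\sigma_S\ge\exp\big(-Cs^{1/d}\log(s/\eta)\big).$$

*Proof.* Put $j=\lfloor s^{1/d}\rfloor$. Since $(j+1)^d>s$, some nonzero polynomial $P$ of degree at most $j$ in each variable vanishes on $S$. Normalize it so that $\max_\Omega|P|=|P(x)|=1$ for some $x\in\Omega$. Its Chebyshev expansion gives $\overline P(1)\le C^j$. Lemma 5 then gives
$$\|\psi P\|\le C^j(2dj)!\le e^{Cj\log s}.$$
On $\Delta_2$ we have $|P(x+4\zeta)|\le\overline P(9)\le2^m$, with $m=Cj$. Apply Lemma 6(b) to $2^{-m}P(x+4\zeta)$. It shows that $|P|\ge(c\eta^2)^m$ on $\Omega$ outside a set of volume at most $\eta$. Now use $\psi P$ in (1). $\square$

## D Proofs of Theorems 1 and 2

For uniform points, tile $\Omega$ by $O(\sqrt n)$ equal cubes of side at most $n^{-1/(2d)}$. A union bound over the empty cubes shows that
$$\Pr\big(h>n^{-1/(2d)}\big)\le C\sqrt n\,e^{-c\sqrt n}\le1/n.\tag{15}$$

**Proof of Theorem 1.** (i) Lemma 11 with $m=2$ gives $\mathrm{MIU}_{s+1}(K)\ge c$ for all $s\le c\log^{d-1}(1/h)$. Sum over $s$.

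(ii) Apply Lemma 8 with $R=2$ to every cell and every integer $1\le m\le n$. The total failure probability is at most $Cn^{-3}\le1/n$.

Suppose that none of these applications fails, and let $S\subset\mathcal L$ have $|S|\ge Cm^d\log^{d-1}(\kappa n)$. Some cell $Q$ contains a constant fraction of $S$, so
$$\max_Q\sigma_S\le\max_Q\sigma_{S\cap Q}<A_02^{-m}.$$
By Lemma 9 and (1), $\max_\Omega\sigma_S<A_02^{-m/C_1}$. Choose $m=\lfloor c(s/\log^{d-1}(\kappa n))^{1/d}\rfloor$, and use $U_s\le1$ when this is zero. This proves the bound on $U_s$. Comparing the sum over $s$ with an integral gives the bound on $\mathrm{MIU}(K)$.

(iii) By Lemma 10 and (1), $U_s<A_02^{-m}$ whenever $s>Cmg^{d-1}$. So $U_s\le C\exp(-cs/g^{d-1})$, and the sum is at most $Cg^{d-1}$.

Conversely, the fixed function $(1+x_1)\psi(x)\in\mathcal H$ vanishes at the $g^{d-1}$ grid points with $x_1=-1$. It is at least 1 at $(1,\dots,1)$. Hence $\mathrm{MIU}_{s+1}(K)\ge c$ for all $s\le g^{d-1}$.

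The statement about uniform points follows from (i), (15), and (ii) with $\kappa=1$. $\square$

**Proof of Theorem 2.** *Upper bound.* For each integer $m$ with $C\le m\le n$, apply Lemma 8 with $Q=\Omega$, $R=m^{1/\theta'}$ and $A=e^{Cm}$. With probability at least $1-1/n$, for all these $m$,
$$s\ge C\,\frac{m^d}{\log^{d-1}m}\,\log^{d-1}n\quad\Longrightarrow\quad U_s\le e^{-cm\log m}.$$
Take $m=\lfloor c_1\xi^{1/d}(\log\xi)^{1-1/d}\rfloor$ with $c_1$ small. Once $\xi$ exceeds a constant, this $m$ is in the allowed range and $\log m\asymp\log\xi$. The condition on $s$ then holds, and $m\log m\asymp\Psi(\xi)$. For bounded $\xi$, use $U_s\le1$.

*Lower bound.* By (15), we may assume that $h\le n^{-1/(2d)}$. Let $c_2>0$ be a small constant.

If $\xi\le n^{c_2}$, take $m=\lceil C_4\xi^{1/d}(\log\xi)^{1-1/d}\rceil$ with $C_4$ large. The choice of $c_2$ gives $\log m\le c\log(1/h)$, and the choice of $C_4$ puts $s$ in the range of Lemma 11. That lemma gives $\mathrm{MIU}_{s+1}(K)\ge e^{-C\Psi(\xi)}$.

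If $\xi>n^{c_2}$, then $\Psi(\xi)\asymp s^{1/d}\log n$. Apply Lemma 12 to the first $s$ models, with $\eta=n^{-2}$. Model $s+1$ is independent of them. With probability at least $1-n^{-2}$, its posterior standard deviation is therefore at least $\exp(-Cs^{1/d}\log n)$. A union bound over $s$ costs at most $1/n$. The three failure probabilities add up to at most $3/n$. $\square$

## E Proofs of Proposition 3 and Corollary 4

**Proof of Proposition 3.** A Matérn spectral density is a negative power of a positive quadratic. So $\mathcal H$ contains a smooth function $f$ with $f(0)=1$ and support in $[-\frac13,\frac13]^d$. All translates of $f$ have the same norm.

Take two models at distance at least 1. The translates centered at them have disjoint supports, so one of the two vanishes on at least $n/2$ models. By (1), $\mathrm{MIU}_{s+1}(K)\ge1/\|f\|$ for all $s\le n/2$. The upper bound follows from $\sigma_S\le1$. $\square$

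**Proof of Corollary 4.** We first check that at least $\min\{n,jM\}$ runs have finished by time $j\tau$, for $j\ge1$. If every model has started by time $(j-1)\tau$, then all have finished by time $j\tau$. Otherwise each device has started at least $j$ runs by time $(j-1)\tau$, and these finish by time $j\tau$.

By (1), after $s$ finished runs each user's recommendation is within $2B\,\mathrm{MIU}_{s+1}(K)$ of that user's optimum. Set $\mathrm{MIU}_s(K)=0$ for $s>n$. By monotonicity,
$$\widehat{\mathrm{Regret}}\le2NB\tau\sum_{j\ge0}\mathrm{MIU}_{jM+1}(K)\le2NB\tau\Big(1+\frac{\mathrm{MIU}(K)}M\Big).$$
The claim about Algorithm 1 follows from Theorem 1(ii) with $\kappa=\varepsilon^{-d}$.

For the converse, the proofs above supply, in each of the three settings, a nonempty set $S\subset\mathcal L$, a model $x$ and a function $f$ with
$$|S|\ge c\,\mathrm{MIU}(K),\qquad\|f\|=1,\qquad f|_S=0,\qquad f(x)\ge c .$$
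Pick $y\in S$. Give $N-1$ users the set $\{x,y\}$, and give the last user all of $\mathcal L$. Let every run take time $\tau$, and schedule $S$ first.

Before time $\tau(1+\lfloor|S|/M\rfloor)$, the objectives $z=Bf$ and $z=-Bf$ produce identical observations. Recommending $y$ loses $Bf(x)$ under the first, and recommending $x$ loses $Bf(x)$ under the second. So for one of the two objectives the regret, in expectation if the rule is randomized, is at least
$$\tfrac12(N-1)Bf(x)\,\tau\big(1+\lfloor|S|/M\rfloor\big)\ \ge\ cNB\tau\Big(1+\frac{\mathrm{MIU}(K)}M\Big).\qquad\square$$
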